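\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{framed,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\blev}{\mathcal{L}}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mAt}{\widetilde{\mathbf{A}}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
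\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vxhat}{\widehat{\mathbf{x}}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{A Short Proof of the Communication Bound\\ for Distributed Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares regression when the rows of an $n\times d$ matrix with $L$-bit entries are spread over $s$ servers that talk only to a coordinator. Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, and Ye (STOC, 2024) showed that $\Otil(sdL+d^2\eps^{-1}L)$ bits suffice for a $(1+\eps)$-approximate solution, and that $\Otil(sd\log\kappa+d^2\eps^{-1}L)$ bits suffice if a bound $\kappa$ on the condition number is known. We give a short proof of both bounds.

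The proof rests on one update rule. Each server has a weight and sends that many random signed sums of its rows, and the coordinator adds the leverage score of this message to the weight. Two applications of the Cauchy--Schwarz inequality show that, after $O(\log s)$ rounds, the weights are likely to dominate the true block leverage scores. One round of sampling then solves the problem. The only result we use without proof is the matrix Bernstein inequality, applied once in that last round.
\end{abstract}

\section{Introduction}

When the data of a regression problem lives on many machines, the cost of solving it is often the cost of moving the data. To measure this cost one has to count bits rather than real numbers. A matrix with small integer entries can have an inverse whose entries need about $d$ times as many bits, so a message of $d$ numbers can be as expensive as a whole $d\times d$ matrix.

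Vempala, Wang, and Woodruff \cite{VWW20} studied optimization problems from this point of view. For least squares with $s$ servers, $d$ variables, and $L$-bit entries, they obtained an upper bound of $\Otil(sd^2L)$ by collecting every server's Gram matrix, and a lower bound of $\widetilde\Omega(sd+d^2L)$. The product $sd^2$ is necessary if the input is a \emph{sum} of matrices held by the servers \cite{LLW23}. Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, and Ye \cite{GLPSWY24} showed that it can be avoided if each server holds a set of \emph{rows}. Their theorem is the subject of this paper.

The natural tool is leverage score sampling \cite{DMM06}, and on a single machine the scores can be found by iterative refinement \cite{LMP13,CLMMPS15}. A direct distributed implementation would send each server a sketch of an inverse matrix, which is exactly the expensive kind of message described above. The difficulty is therefore to decide how much to request from each server while telling the servers almost nothing.

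\paragraph{Our setup.} We work in the following model, in which local computation is free.

\begin{definition}[Coordinator Model]\label{def:model}
Each of $s$ servers has a private two-way channel to a coordinator. The cost of a protocol is the total number of bits sent over these channels.
\end{definition}

\subsection{Our Contributions}

We give a new proof of the least squares theorem of \cite{GLPSWY24}, including its refinement for matrices with a known bound on the condition number. Table~\ref{tab:compare} compares the ingredients of the two proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.17\linewidth}p{0.46\linewidth}p{0.29\linewidth}@{}}
\toprule
Step & \cite{GLPSWY24} & This paper\\
\midrule
Scores of a sketch & Block sensitivities, a spectral norm bound for sketches, trace inequalities for inverses, and the Johnson--Lindenstrauss moment property of direct sums (\S2.2.1--2.2.2) & Cauchy--Schwarz (Lemma~\ref{lem:round})\\[3pt]
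Estimation & Doubling the sketch size and pruning servers by a threshold (\S2.2.3) & Adding the observed score (Proposition~\ref{prop:estimate})\\[3pt]
Sampling & Tail bounds for trace estimators, truncation, and matrix Chernoff (\S2.2.4), with a further argument to reach $\eps^{-1}$ & One moment bound and matrix Bernstein (Proposition~\ref{prop:sample})\\[3pt]
Known $\kappa$ & A regularized form of a different protocol, built on recursive sampling and streaming samplers (\S2.1) & The same protocol, with a rounded input for estimation (Lemma~\ref{lem:rounding})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs of Theorem~\ref{thm:main}. The first three rows refer to the block leverage score protocol of \cite{GLPSWY24}, which is the closer of their two protocols to ours.}
\label{tab:compare}
\end{table}

\begin{problem}[Row-Partitioned Least Squares]\label{prob:setup}
In the model of Definition~\ref{def:model}, server $i$ holds $\mA^{(i)}\in\R^{n_i\times d}$ and $\vb^{(i)}\in\R^{n_i}$, whose entries are integers of absolute value at most $2^L$. Stacking these blocks gives $\mA=[\mA^{(i)}]\in\R^{n\times d}$ and $\vb=[\vb^{(i)}]\in\R^n$. All parties know $s,n,d,L$ and an accuracy $\eps\in(0,1]$. The coordinator must output $\vxhat$ with
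\begin{equation}\label{eq:goal}
\|\mA\vxhat-\vb\|_2\le(1+\eps)\min_{\vx}\|\mA\vx-\vb\|_2 .
\end{equation}
\end{problem}

Fixed-point inputs reduce to integer inputs by scaling, which at most doubles $L$. We make no assumption on the rank of $\mA$.

\begin{theorem}[{$\ell_2$ Regression; \cite[Theorem 1.4]{GLPSWY24}}]\label{thm:main}
Problem~\ref{prob:setup} can be solved with probability at least $0.9$ using
\[
\Otil\left(sdL+d^2\eps^{-1}L\right)\text{ bits.}
\]
If the parties know a bound $\kappa\ge\|\mA\|_2\|\mA^\dagger\|_2$, it can be solved with the same probability using
\[
\Otil\left(sd\log\kappa+d^2\eps^{-1}L\right)\text{ bits.}
\]
\end{theorem}

Our protocol takes $O(\log s)$ rounds, needs no shared randomness, and meets these bounds on every run. The logarithmic factors are given in Section~\ref{sec:proof}.

\begin{remark}
The protocols of \cite{GLPSWY24} pass through a two-sided subspace embedding, which that paper also uses for other purposes. Theorem~\ref{thm:main} does not require one, and we do not construct one. We also do not treat that paper's separate theorems, such as those on $\ell_p$ regression and linear programming.
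\end{remark}

\subsection{Technical Overview}

We keep the outline of \cite[Section 2.2]{GLPSWY24}. The coordinator first overestimates the \emph{block leverage score} $\blev_i(\mA)$ of each server by computing scores in a stack of local sketches. It then picks servers in proportion to the estimates and asks for random signed sums of their rows. What changes is the rule that produces the estimates, and the analysis of each stage.

\paragraph{Estimating Block Leverage Scores.}
Change basis so that $\mA$ has orthonormal columns, and let server $i$ send $k$ suitably scaled random signed sums. One such row $\vy$ has expected squared length $\blev_i(\mA)/k$. All the other rows of the sketch together have expected squared length at most $1$ in the direction of $\vy$. So the leverage score of $\vy$ in the sketch should be at least of order $\min\{1,\blev_i(\mA)/k\}$, and that of the block at least of order $\min\{k,\blev_i(\mA)\}$. This reasoning involves only fourth moments, and it does not need the sketch to approximate $\mA$.

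Fourth moments give only constant success probability, so we use a rule under which a failed round does no harm. The coordinator keeps a weight $u_i$, requests $\lceil u_i\rceil$ rows, and adds the observed block score to $u_i$. A weight that is too small tends to grow by a constant factor. The total weight grows by at most $d$ per round, since the scores of any matrix with $d$ columns sum to at most $d$.

The lower bound of order $\min\{k,\blev_i(\mA)\}$ is due to \cite{GLPSWY24}, who prove it with high probability for somewhat larger sketches. Earlier, Li, Miller, and Peng \cite{LMP13} bounded the scores of groups of rows through random projections of the groups, and Srinivasa, Davenport, and Romberg \cite{SDR20} studied block diagonal sketches with data-dependent block sizes. Playing the fast growth of single weights against the slow growth of their sum is in the spirit of Clarkson's reweighting method \cite{Cla95}.

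\paragraph{Sampling.}
We follow the standard analysis of sketched least squares \cite{Sar06,DMMS11}. It needs a lower bound on the sketched Gram matrix and a variance bound for the sketched residual. As Oliveira \cite{Oli16} has emphasized, lower bounds on random Gram matrices require only fourth moments. Here a single moment estimate gives both conditions, with no truncation.

\paragraph{Known Conditioning.}
As in \cite[Section 2.1.3]{GLPSWY24}, the saving comes from estimating the scores in low precision. We round the input once, rather than rounding messages, so the estimation stage and its analysis apply unchanged.

\subsection{Notation and Preliminaries}

\paragraph{Matrices.}
A superscript $(i)$ denotes the $i$th block of rows of a matrix or vector. We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_\fro$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\dagger$ for the pseudoinverse. If $\mA=\mathbf 0$ then every output is correct, so the analysis assumes $\mA\neq\mathbf 0$. We fix a compact singular value decomposition $\mA=\mU\boldsymbol\Sigma\mathbf V^\top$ and put $\mW=\mathbf V\boldsymbol\Sigma^{-1}$. Then
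\[
\mU=\mA\mW,\qquad \mU^\top\mU=\mI,\qquad \|\mW\|_2=\|\mA^\dagger\|_2 .
\]
No party ever computes $\mU$ or $\mW$.

\paragraph{Asymptotics and Probability.}
The notation $\Otil$ suppresses powers of $\log(sndL)$, and logarithms inside $O$ and $\Otil$ are taken to be at least $1$. A \emph{sign vector} or \emph{sign matrix} has independent, uniformly random entries in $\{-1,1\}$.

\begin{fact}[Moments of Signed Sums]\label{fact:moments}
Let $\vg\in\R^m$ be a sign vector, and let $\mF,\mH$ be fixed matrices with $m$ rows. Then
\[
\E\|\mF^\top\vg\|_2^2=\|\mF\|_\fro^2
\qquad\text{and}\qquad
\E\left[\|\mF^\top\vg\|_2^2\,\|\mH^\top\vg\|_2^2\right]\le3\|\mF\|_\fro^2\|\mH\|_\fro^2 .
\]
\end{fact}
\begin{proof}
The first claim follows from $\E\vg\vg^\top=\mI$. For the second, let $\vf$ be a column of $\mF$ and $\vh$ a column of $\mH$. Expanding gives
\[
\E\left[\langle\vf,\vg\rangle^2\langle\vh,\vg\rangle^2\right]
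=\|\vf\|_2^2\|\vh\|_2^2+2\langle\vf,\vh\rangle^2-2\sum_jf_j^2h_j^2
\le3\|\vf\|_2^2\|\vh\|_2^2 .
\]
Now sum over all pairs of columns.
\end{proof}

\begin{theorem}[{Matrix Bernstein; \cite[Theorem 1.4]{Tro12}}]\label{thm:bernstein}
Let $\mX_1,\dots,\mX_N$ be independent random symmetric $m\times m$ matrices with $\E\mX_j=\mathbf 0$ and $\lambda_{\max}(\mX_j)\le R$ almost surely. If $\|\sum_j\E\mX_j^2\|_2\le\sigma^2$, then for every $t>0$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_j\mX_j\Big)\ge t\Big]\le m\exp\left(-\frac{t^2/2}{\sigma^2+Rt/3}\right).
\]
\end{theorem}

The parameter $R$ bounds only the largest eigenvalue of each summand, and not its norm. This is why we need no truncation.

\section{Least Squares Regression in the Coordinator Model}

This section proves Theorem~\ref{thm:main}. The protocol consists of Algorithm~\ref{alg:estimate}, which computes weights, followed by Algorithm~\ref{alg:sample}, which samples according to them.

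\subsection{Block Leverage Scores of a Sketch}

\begin{definition}[Block Leverage Scores]
Let $\mB=[\mB^{(i)}]$ have $d$ columns and $s$ blocks of rows. Let $\mP=[\mP^{(i)}]$ be the orthogonal projection onto the column space of $\mB$, with its rows divided in the same way. The $i$th block leverage score of $\mB$ is $\blev_i(\mB)=\|\mP^{(i)}\|_\fro^2$.
\end{definition}

This is the sum of the usual leverage scores of the rows in block $i$. For $\mA$ the projection is $\mU\mU^\top$, so $\blev_i(\mA)=\|\mU^{(i)}\|_\fro^2$. For every $\mB$ we have
\begin{equation}\label{eq:sum}
\sum_{i=1}^s\blev_i(\mB)=\|\mP\|_\fro^2=\operatorname{rank}(\mB)\le d .
\end{equation}
Moreover $\mP\mB=\mB$, and therefore
\begin{equation}\label{eq:proj}
\mY^{(i)}=\mP^{(i)}\mY\qquad\text{for }\mY=\mB\mW .
\end{equation}
The next lemma is the main step of the proof.

\begin{lemma}[Progress in One Round]\label{lem:round}
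Let $k_1,\dots,k_s$ be positive integers, let $\mG_j\in\R^{k_j\times n_j}$ be independent sign matrices, and let $\mB$ have blocks $\mB^{(j)}=k_j^{-1/2}\mG_j\mA^{(j)}$. For every $i$ and every number $u$ with $0<u\le\min\{k_i,\blev_i(\mA)\}$,
\[
\E\left[\frac{u}{u+\blev_i(\mB)}\right]\le\frac67 .
\]
\end{lemma}

\begin{proof}
Write $k=k_i$, $\ell=\blev_i(\mA)$, and $\lhat=\blev_i(\mB)$. The matrix $\mY=\mB\mW$ has blocks $k_j^{-1/2}\mG_j\mU^{(j)}$. Its rows $\vy_a$ are therefore independent, and $\sum_a\E\vy_a\vy_a^\top=\mU^\top\mU=\mI$. Let $J$ index the $k$ rows of block $i$, and set
\[
X=\|\mY^{(i)}\|_\fro^2=\sum_{a\in J}\|\vy_a\|_2^2,
\qquad
Q=\|\mY^{(i)}\mY^\top\|_\fro^2=\sum_{a\in J}\Big(\|\vy_a\|_2^4+\sum_{c\neq a}\langle\vy_a,\vy_c\rangle^2\Big),
\]
where $c$ runs over the rows of all blocks.

For $a\in J$, Fact~\ref{fact:moments} gives $\E\|\vy_a\|_2^2=\ell/k$ and $\E\|\vy_a\|_2^4\le3\ell^2/k^2$. Conditioned on $\vy_a$, the sum over $c\ne a$ has mean at most $\|\vy_a\|_2^2$, because $\sum_{c\neq a}\E\vy_c\vy_c^\top\preceq\mI$. Also $X^2\le k\sum_{a\in J}\|\vy_a\|_2^4$. Hence
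\[
\E X=\ell,\qquad \E X^2\le3\ell^2,\qquad \E Q\le 3\ell^2/k+\ell .
\]
Since $u\le\min\{k,\ell\}$, it follows that $\E[uQ+X^2]\le7\ell^2$.

By \eqref{eq:proj} and the Cauchy--Schwarz inequality,
\[
X=\langle\mP^{(i)}\mY,\mY^{(i)}\rangle=\langle\mP^{(i)},\mY^{(i)}\mY^\top\rangle\le\big(\lhat\,Q\big)^{1/2}.
\]
Squaring, multiplying by $u$, and adding $\lhat X^2$ to both sides gives $(u+\lhat)X^2\le\lhat\,(uQ+X^2)$. We solve for $X$, take expectations, and apply Cauchy--Schwarz again:
\[
\ell=\E X\le\E\sqrt{\frac{\lhat}{u+\lhat}\cdot(uQ+X^2)}
\le\sqrt{\E\bigg[\frac{\lhat}{u+\lhat}\bigg]\cdot7\ell^2}\,.
\]
As $\ell>0$, this says $\E[\lhat/(u+\lhat)]\ge1/7$, which is the claim.
\end{proof}

\subsection{Overestimating Block Leverage Scores}

\begin{framed}
\begin{algo}[Computing the weights]\label{alg:estimate}\leavevmode

\noindent\textbf{Input.} Server $i$ holds $\mA^{(i)}$.

\noindent\textbf{Output.} Weights $u_1,\dots,u_s$, held by the coordinator.

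\noindent\textbf{Initialize.} Set $u_i\gets d/s$ for all $i$, and $T=\lceil7\ln(20s)\rceil$.

\noindent\textbf{Repeat} $T$ times:
\begin{enumerate}[itemsep=.1em,topsep=.3em]
\item The coordinator sends $k_i=\lceil u_i\rceil$ to each server $i$.
\item Server $i$ draws a fresh $k_i\times n_i$ sign matrix $\mG_i$ and returns $\mG_i\mA^{(i)}$.
\item The coordinator forms $\mB=[k_i^{-1/2}\mG_i\mA^{(i)}]$ and sets $u_i\gets u_i+\blev_i(\mB)$ for all $i$.
\end{enumerate}
\end{algo}
\end{framed}

The coordinator can work in exact rational arithmetic, since $\blev_i(\mB)=\operatorname{Tr}\big((\mB^{(i)})^\top\mB^{(i)}(\mB^\top\mB)^\dagger\big)$ and the square roots disappear from this expression.

\begin{proposition}\label{prop:estimate}
In Algorithm~\ref{alg:estimate}, the servers send at most $T(s+Td)$ rows in total, and the output satisfies $\sum_iu_i\le(T+1)d$ and $u_i\ge d/s$. With probability at least $0.95$, it also satisfies $u_i\ge\blev_i(\mA)$ for all $i$.
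\end{proposition}

\begin{proof}
Weights never decrease. Their sum starts at $d$ and, by \eqref{eq:sum}, grows by at most $d$ per round. Each round therefore uses $\sum_i\lceil u_i\rceil\le s+Td$ rows. This proves the first sentence.

For the second, consider the potential
\[
\Phi=\sum_{i:\;u_i<\blev_i(\mA)}\frac{\blev_i(\mA)}{u_i}.
\]
Initially $\Phi\le s$, by \eqref{eq:sum}. Condition on the weights at the start of a round. No new index can enter the sum. Each index in it has $u_i\le\min\{k_i,\blev_i(\mA)\}$, so by Lemma~\ref{lem:round} the expected new value of its term is at most $6/7$ of the old value. After $T$ rounds, $\E\Phi\le s(6/7)^T\le se^{-T/7}\le1/20$. If some $u_i<\blev_i(\mA)$ then $\Phi>1$, and by Markov's inequality this has probability at most $1/20$.
\end{proof}

\subsection{Regression via Block Leverage Score Sampling}

\begin{framed}
\begin{algo}[Sampling and solving]\label{alg:sample}\leavevmode

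\noindent\textbf{Input.} Server $i$ holds $\mA^{(i)}$ and $\vb^{(i)}$. The coordinator holds weights $w_1,\dots,w_s>0$.

\noindent\textbf{Output.} A vector $\vxhat\in\R^d$, held by the coordinator.

\noindent\textbf{Initialize.} Set $D=\sum_iw_i$, $\;p_i=w_i/D$, and $N=\lceil D\,(240/\eps+26\ln(40d))\rceil$.
\begin{enumerate}[itemsep=.1em,topsep=.3em]
\item The coordinator draws $i_1,\dots,i_N$ independently from $p$, and tells each server how many times it was drawn.
\item For each $j\le N$, server $i_j$ draws a fresh sign vector $\vg_j$ and returns $\vg_j^\top\mA^{(i_j)}$ and $\vg_j^\top\vb^{(i_j)}$.
\item The coordinator outputs any minimizer $\vxhat$ of $\sum_{j=1}^Np_{i_j}^{-1}\big(\vg_j^\top\mA^{(i_j)}\vx-\vg_j^\top\vb^{(i_j)}\big)^2$.
\end{enumerate}
\end{algo}
\end{framed}

\begin{proposition}\label{prop:sample}
If $w_i\ge\blev_i(\mA)$ for all $i$, then the output of Algorithm~\ref{alg:sample} satisfies \eqref{eq:goal} with probability at least $0.95$.
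\end{proposition}

\begin{proof}
Note that $D\ge\operatorname{rank}(\mA)\ge1$. Let $\vq_j\in\R^n$ equal $p_{i_j}^{-1/2}\vg_j$ on block $i_j$ and zero elsewhere, and let $\vz_j=\mU^\top\vq_j$. The $\vq_j$ are independent with $\E\vq_j\vq_j^\top=\mI$, so also $\E\vz_j\vz_j^\top=\mI$. By Fact~\ref{fact:moments} and the bound $\blev_i(\mA)/p_i\le D$, every $\vv\in\R^n$ satisfies
\begin{equation}\label{eq:fourth}
\E\left[\langle\vq_j,\vv\rangle^2\|\vz_j\|_2^2\right]
\le\sum_{i=1}^sp_i\cdot\frac{3\,\|\vv^{(i)}\|_2^2\,\blev_i(\mA)}{p_i^2}
\le3D\|\vv\|_2^2 .
\end{equation}

Let $\vx^\star$ be an optimal solution and $\vr=\vb-\mA\vx^\star$, so that $\mU^\top\vr=\mathbf 0$. Write $\mA(\vxhat-\vx^\star)=\mU\vh$. Then
\[
\|\mA\vxhat-\vb\|_2^2=\|\mU\vh-\vr\|_2^2=\|\vh\|_2^2+\|\vr\|_2^2 .
\]
The output minimizes $\sum_j\langle\vq_j,\mA\vx-\vb\rangle^2$, and $\mA$ and $\mU$ have the same column space. Hence $\vh$ minimizes $\sum_j(\langle\vz_j,\vh\rangle-\langle\vq_j,\vr\rangle)^2$, and it satisfies the normal equations
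\[
\mH\vh=\ve,\qquad\text{where}\quad
\mH=\frac1N\sum_j\vz_j\vz_j^\top\quad\text{and}\quad\ve=\frac1N\sum_j\langle\vq_j,\vr\rangle\vz_j .
\]

We first bound $\mH$ from below. The matrices $\mX_j=\mI-\vz_j\vz_j^\top$ have mean zero and $\lambda_{\max}(\mX_j)\le1$. Applying \eqref{eq:fourth} to $\vv=\mU\vy$ for arbitrary $\vy$ shows that $\E\mX_j^2=\E[\|\vz_j\|_2^2\,\vz_j\vz_j^\top]-\mI\preceq3D\,\mI$. Theorem~\ref{thm:bernstein} with $t=N/2$ now gives
\[
\Pr\left[\lambda_{\min}(\mH)\le\tfrac12\right]
\le d\exp\left(-\frac{N^2/8}{3DN+N/6}\right)\le d\,e^{-N/(26D)}\le\frac1{40}.
\]

Next, $\ve$ is an average of $N$ independent vectors with mean $\mU^\top\vr=\mathbf 0$. Applying \eqref{eq:fourth} to $\vv=\vr$ gives $\E\|\ve\|_2^2\le3D\|\vr\|_2^2/N\le\eps\|\vr\|_2^2/80$. By Markov's inequality, $\|\ve\|_2^2\le\eps\|\vr\|_2^2/2$ except with probability $1/40$. (If $\vr=\mathbf 0$, then $\ve=\mathbf 0$ always.)

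When both bounds hold, $\|\vh\|_2^2\le4\|\ve\|_2^2\le2\eps\|\vr\|_2^2$. Thus $\|\mA\vxhat-\vb\|_2^2\le(1+2\eps)\|\vr\|_2^2$, which implies \eqref{eq:goal}.
\end{proof}

\subsection{Block Leverage Scores under Rounding}

The following lemma is needed only for the bound in terms of $\kappa$. It allows $\mAt$ and $\mA$ to have different ranks.

\begin{lemma}\label{lem:rounding}
If $\mAt\in\R^{n\times d}$ satisfies $\|\mAt-\mA\|_\fro\,\|\mA^\dagger\|_2\le\frac1{2\sqrt s}$, then $\blev_i(\mA)\le4\max\{\blev_i(\mAt),1/s\}$ for all $i$.
\end{lemma}

\begin{proof}
Let $\mY=\mAt\mW$. Then $\|\mY-\mU\|_\fro=\|(\mAt-\mA)\mW\|_\fro\le\frac1{2\sqrt s}$, and in particular $\|\mY\|_2\le\frac32$. By \eqref{eq:proj} with $\mB=\mAt$, we have $\|\mY^{(i)}\|_\fro\le\blev_i(\mAt)^{1/2}\|\mY\|_2$. Therefore
\[
\blev_i(\mA)^{1/2}=\|\mU^{(i)}\|_\fro\le\frac32\,\blev_i(\mAt)^{1/2}+\frac1{2\sqrt s}\le2\max\{\blev_i(\mAt),1/s\}^{1/2}.\qedhere
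\]
\end{proof}

\subsection{Proof of Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first bound, run Algorithm~\ref{alg:estimate} and then Algorithm~\ref{alg:sample} with $w_i=u_i$.

\medskip\noindent\textbf{Correctness.}
The second stage uses fresh randomness. By Propositions~\ref{prop:estimate} and~\ref{prop:sample}, the output satisfies \eqref{eq:goal} with probability at least $0.9$.

\medskip\noindent\textbf{Communication complexity.}
We have $T=O(\log s)$ and $D=O(d\log s)$ on every run. The servers therefore send at most
\[
M:=T(s+Td)=O(s\log s+d\log^2s)
\qquad\text{and}\qquad
N=O\big(d\log s\cdot(\eps^{-1}+\log d)\big)
\]
rows in the two stages, respectively. A row consists of at most $d+1$ integers of absolute value at most $n2^L$. The coordinator sends only row counts, which take $O(M+N)$ bits even in unary. The total is
\[
O\big((M+N)\,d\,(L+\log n)\big)=\Otil(sdL+d^2\eps^{-1}L).
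\]

\medskip\noindent\textbf{Known conditioning.}
We may assume that $\kappa$ is an integer. Each server reports the bit length of the largest absolute value in $\mA^{(i)}$, and the coordinator announces the maximum, at a cost of $O(s\log L)$ bits. If $\mA=\mathbf 0$, the coordinator outputs $\mathbf 0$. Otherwise all parties now know a power of two $\mu$ with $\mu\le\max_{a,c}|\mA_{ac}|<2\mu$. Since $\mu\le\|\mA\|_2$, we have $\|\mA^\dagger\|_2\le\kappa/\mu$.

The servers round each entry of $\mA$ to the nearest multiple of $\eta=\mu/(\kappa nds)$. The resulting matrix $\mAt$ satisfies
\[
\|\mAt-\mA\|_\fro\,\|\mA^\dagger\|_2\le\frac{\eta\sqrt{nd}}2\cdot\frac\kappa\mu\le\frac1{2\sqrt s}.
\]
Run Algorithm~\ref{alg:estimate} on $\mAt/\eta$. This matrix has the same scores as $\mAt$, and its entries are integers of absolute value at most $2\kappa nds$. By Proposition~\ref{prop:estimate}, with probability at least $0.95$ we have $u_i\ge\max\{\blev_i(\mAt),1/s\}$ for all $i$. In that case $4u_i\ge\blev_i(\mA)$ by Lemma~\ref{lem:rounding}.

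Now run Algorithm~\ref{alg:sample} on the original $\mA$ and $\vb$ with $w_i=4u_i$. As before, it succeeds with overall probability at least $0.9$, and the bounds on $M$ and $N$ are unchanged. Only the $N$ rows of the second stage are sent in full precision, so the total is
\[
O\big(s\log L+Md\log(\kappa nds)+Nd\,(L+\log n)\big)=\Otil(sd\log\kappa+d^2\eps^{-1}L).\qedhere
\]
\end{proof}

\section{Conclusion and Future Directions}

The proof above suggests two questions.

\paragraph{Number of rounds.}
Algorithm~\ref{alg:estimate} takes $O(\log s)$ rounds, while the block leverage score protocol of \cite{GLPSWY24} takes $O(\log d)$. We do not know how few rounds are compatible with the bounds of Theorem~\ref{thm:main}.

\paragraph{Other norms.}
For $1\le p<2$, the protocol of \cite{GLPSWY24} combines recursive Lewis weight sampling \cite{CP15} with sampling sketches from data streams \cite{MRWZ20,JW21}. Lemma~\ref{lem:round} relies on orthogonal projections and so is specific to $p=2$. It would be interesting to find an equally simple update rule for the total Lewis weight of a block.

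\end{document}
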